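# Inductive Inference by Confluent Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest strategy for inductive inference is to generalize the hypothesis after a positive example and to specialize it after a negative one. We call a machine that moves only in these directions *refining*, and we call it *confluent* if its hypothesis does not depend on the order of the examples. This report asks how much of induction can be done by machines with both properties.

For identification in the limit nothing is lost. One explicit algorithm identifies every enumerated target in a lattice of concepts, given effective meets and joins and a test of expressions against examples.

For random examples from an unknown distribution on a countable set, we determine the best worst-case error after $n$ examples, up to a constant factor and an additive $O(1/n)$, by a packing problem. The error is $O(n^{-\beta})$, with $\beta>0$ depending on the class, for every class of finite Littlestone dimension, every semialgebraic class of bounded complexity, and every bounded Boolean combination of such classes. This is an existence theorem: the machines may use hypotheses outside the class, and they are not claimed to be computable.

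Finite VC dimension does not give such a rate. We construct a class of VC dimension at most 34 on which every confluent refining machine needs $2^{\Omega(1/\varepsilon)}$ examples to reach error $\varepsilon$. A machine with either property alone needs only $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

## Contents

1. Background
2. Inferring Rows and Columns by Refinement
3. Properties and Uses of Confluent Refinement
4. Applications to Stable and Geometric Classes
5. A Class That Resists Refinement
6. Conclusions

---

A learner who is shown one more instance of a concept is expected to widen its notion of the concept, or at least not to narrow it. A learner who is shown a non-instance is expected to do the opposite. It is also reasonable to hope that two learners with the same evidence will agree, even if they received it in different orders.

Laird [Laird-86], building on [Shapiro-81], set out to isolate what the techniques based on generalizing and specializing have in common. He defined upward and downward refinements over abstract ordered domains. He was led by the duality between the two directions, and he pointed out that refinements resemble rewriting systems, where confluence is a central property. His algorithms refine in one direction and recover from bad steps by returning to a queue of alternatives.

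Here we study the strategy in its pure form. Both directions are available, each example dictates which one is taken, and the outcome must be confluent. We shall see that the two directions together are far more powerful than either alone. We shall also see that they can fail badly on a class that is otherwise easy to learn.

# 1 Background

Fix a countable set $X$ of examples. A *concept* is a subset of $X$, and $\mathcal C$ is a class of concepts. A *sample* is a finite sequence of signed examples $\pm x$ that agrees with some member of $\mathcal C$. A *machine* $M$ maps each sample $\sigma$ to a hypothesis $M(\sigma)\subseteq X$. The hypothesis need not belong to $\mathcal C$, and we do not assume that $M$ is computable unless we say so.

**Definition 1.1** *A machine is* refining *if $M(\sigma,+x)\supseteq M(\sigma)$ and $M(\sigma,-x)\subseteq M(\sigma)$ whenever the longer sequence is a sample. It is* confluent *if permuting a sample does not change the hypothesis. A machine with both properties is a* CR machine.

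We use two criteria of success. The first is identification in the limit [Gold-67]: on any presentation in which every example eventually appears, the output settles on one correct expression. The second comes from [Valiant-84]. Let $\sigma$ consist of $n$ independent draws from a distribution $\mu$, signed by a target $c$, and put

$$\operatorname{err}_M(n)=\sup_{c\in\mathcal C,\ \mu}\ \mathbb E\,\mu\big(M(\sigma)\,\triangle\,c\big).$$

Markov's inequality turns bounds on this quantity into bounds that hold with high probability.

The *traces* of $\mathcal C$ on a set $Y$ are the sets $c\cap Y$. The *VC dimension* of $\mathcal C$ is the largest size of a set all of whose subsets are traces. We need three standard facts about a class of finite VC dimension $d$ (see [Blumer-89]).

- It has at most $(k+1)^d$ traces on $k$ points.
- For every $\eta>0$ and all $k\ge k_0(d,\eta)$, with probability at least $1-\eta$, a set of $k$ independent draws from any distribution meets every concept of measure greater than $\eta$. This is the *net theorem*.
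- A machine that always outputs a member of $\mathcal C$ agreeing with the sample has error $O(d\log n/n)$.

Logarithms are to base 2.

Several classical methods are CR machines. Least general generalization [Plotkin-70] and Valiant's algorithm for bounded CNF formulas move upward on positive examples and ignore negative ones. The reach of such one-directional methods is known. A class can be learned from positive examples alone exactly when its closure under finite intersections has finite VC dimension ([Natarajan-87] began this subject; see [BenDavid-26] for the statement and its history). This already excludes half-planes. The nearest-neighbor rule [Cover-67], with a fixed order for breaking ties, is a CR machine that uses both directions. With the Euclidean metric, however, it has no distribution-free rate for half-planes.

Order independence has been studied for identification from positive data [Lange-96], as have learners whose hypotheses only grow or only shrink [Zeugmann-95]. The "monotone" learners of [Bousquet-22] are a different notion: there it is the expected error that may not increase.

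The closest earlier work is that of Blum, Hanneke, Qian and Shao [Blum-21]. They ask that a prediction remain correct when arbitrary correctly signed examples are added, and they show that this is impossible for half-planes. A CR machine makes a more modest promise, that added examples never move a prediction against their own sign. We shall find that this promise can be kept for all semialgebraic classes of bounded complexity.

The main results are Theorem 3.2 on identification in the limit, Theorem 3.7 on the optimal error, Theorem 4.3 on polynomial rates, and Theorem 5.1 on the exponential lower bound. The lower bounds concern CR machines. They do not apply to searches that backtrack.

# 2 Inferring Rows and Columns by Refinement

A small example shows where the difficulty lies. Let $X$ be a $q\times q$ grid. The class of rows is easily inferred upward: output the union of the rows that contain a positive example. Dually, the complements of columns are inferred downward. Each of these machines has error at most $1/n$.

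Now let $\mathcal C$ contain both kinds of concept, and let $\mu$ be uniform. Fix a cell $x$. Let $c$ be the row through $x$, and let $c'$ be the complement of the column through $x$. Then $c\setminus c'=\{x\}$.

Take any sequence of cells that avoids $x$, and let $\sigma$ be the part on which $c$ and $c'$ give the same signs. The remaining cells are negative for $c$ and positive for $c'$. So a CR machine outputs a subset of $M(\sigma)$ when the target is $c$, and a superset of $M(\sigma)$ when the target is $c'$. It must misclassify $x$ for one of the two targets.

Summing over $x$, we find that the errors on the $2q$ targets add up to at least $(1-q^{-2})^n$. For $n=q^2-1$, some target therefore has error at least $1/(2eq)$, which is of order $n^{-1/2}$. A similar crossing of two configurations at one test point underlies the impossibility theorem of [Blum-21].

Thus an upward and a downward method cannot be combined for free. This suggests two questions.

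1. Is there a general way to combine the two directions?
2. Are such crossings the only obstacle, and how much damage can they do?

# 3 Properties and Uses of Confluent Refinement

## 3.1 Identification in the Limit

Let $\mathcal D$ be a family of concepts that forms a lattice under inclusion. Assume that expressions for the meet $\sqcap$ and the join $\sqcup$ of two expressions can be computed. The join may be larger than the union.

Both of Laird's principal domains qualify. One is the regular sets. The other is the clause-form sentences, each identified with the set of ground clauses it implies. In that domain the join is conjunction and the meet is disjunction.

Identification by enumeration throws away every expression that fails. The following algorithm keeps those that fail in only one direction and uses them as bounds.

**Algorithm 3.1** *Inference by Confluent Refinement*

Input: An effective list $e_1,e_2,\dots$ of expressions for members of $\mathcal D$, one of which denotes the target.
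An oracle that tells whether an expression covers an example.
A presentation of the target.

Output: A sequence of expressions for members of $\mathcal D$.

Procedure:

```
do forever
    Read the next example.
    Let e_k be the first expression that agrees with all examples read.
    H ← e_k.
    for i = k−1 down to 1
        if e_i covers every positive example read then H ← H ⊓ e_i
        if e_i covers no negative example read then H ← H ⊔ e_i
    Output H.
```
◇

**Theorem 3.2** *Under these assumptions Algorithm 3.1 is confluent and refining, and it identifies the target in the limit.*

*Proof:* Confluence is evident. Let $f_i:\mathcal D\to\mathcal D$ be the effect of the two conditional steps for $e_i$, defined for every $i$. Each $f_i$ preserves the order. If $e_i$ agrees with all the examples, then $f_i(r)=(r\sqcap e_i)\sqcup e_i=e_i$ for every $r$. Hence, if $e_K$ is the first expression for the target $c$, the hypothesis always denotes

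$$f_1\circ\cdots\circ f_{K-1}(c).$$

A new positive example can only cancel some of the meets. This raises each $f_i$ pointwise, and so it raises the hypothesis. A new negative example can only cancel joins, and so it lowers the hypothesis.

After finitely many examples, an expression $e_i$ with $i<K$ passes the first test only if it contains $c$, and passes the second only if it is contained in $c$. From then on $k=K$, no test changes its outcome, and $f_i(c)=c$ for each $i<K$. The output is a fixed expression for $c$. □

**Corollary 3.3** *Every countable class $c_1,c_2,\dots$ has a CR machine whose expected error on the target $c_K$ is at most $K/n$, for every distribution.*

*Proof:* Use union and intersection as the lattice operations. A false positive must lie in a set $c_i\setminus c_K$, with $i<K$, that the sample has missed. A false negative must lie in a missed set $c_K\setminus c_i$. A set of measure $p$ contributes $p(1-p)^n\le 1/(en)$ to the expected error, and there are fewer than $2K$ of these sets. □

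This bound depends on the position of the target in the list. The rest of the report concerns bounds that are uniform over the class.

## 3.2 Each Property Separately

**Proposition 3.4** *A class of VC dimension $d\ge1$ has a confluent machine, and also a refining machine, with error $O(d\log n/n)$.*

*Proof:* For the first machine, choose a consistent concept by any rule that ignores the order of the sample.

For the second, divide time into epochs, with epoch $j$ consisting of examples $2^j,\dots,2^{j+1}-1$. Let $G_j$ be a concept consistent with all the examples before epoch $j$. During that epoch, replace $H$ by $H\cup G_j$ on a positive example and by $H\cap G_j$ on a negative one.

Suppose that time $n\ge 8$ falls in epoch $j$. If epoch $j-1$ contained a negative example, then $H\subseteq G_{j-1}\cup G_j$, and both of these concepts are based on at least $n/8$ examples. If the negative examples have total measure $p$, the remaining case adds at most $p(1-p)^{n/4}=O(1/n)$ to the expected measure of the false positives. False negatives are dual. □

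## 3.3 Conflicts

We now generalize the crossings of Section 2.

**Definition 3.5** *An* instance *is a pair $v=(P_v,Q_v)$ of finite sets such that some $c_v\in\mathcal C$ contains $P_v$ and is disjoint from $Q_v$. Its size is $|v|=|P_v|+|Q_v|$. A* conflict at $x$ *is a triple $(a,b,x)$ in which $a$ and $b$ are instances and*

$$x\in P_a\cap Q_b,\qquad P_a\setminus\{x\}\subseteq P_b,\qquad Q_b\setminus\{x\}\subseteq Q_a .$$

*A* weighting *$w$ assigns nonnegative weights to finitely many instances. A* packing *under $w$ assigns nonnegative weights to conflicts so that, for each $v$ and $x$, the conflicts at $x$ involving $v$ have total weight at most $w(v)$.*

*The* conflict number *$\kappa(m)$ is the supremum of the total weight of a packing, over all weightings of total weight 1 supported on instances of size at most $m$.*

In a conflict, the evidence in $b$ about points other than $x$ is uniformly more positive than that in $a$. Yet $x$ is positive in $a$ and negative in $b$. A CR machine must fail on one side.

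The next lemma decides in advance which side that will be. It follows the plan of the one-inclusion graph algorithm [Haussler-94]. The difference is that the two ends of a conflict may involve different sets of examples.

**Lemma 3.6** *Let $m\le\infty$, and let $F$ be nonnegative and nondecreasing. Suppose that, for every weighting $w$ on instances of size at most $m$, every packing has total weight at most $\sum_v w(v)F(|v|)$. Then there is a CR machine $M$, always agreeing with its sample, such that*

$$\operatorname{err}_M(n)\le \frac{2F(n+1)}{n+1}\qquad\text{whenever } n+1\le m .$$

*Proof:* Only instances of size at most $m$ are considered. A *blame assignment* chooses sets $B(v)\subseteq P_v\cup Q_v$ so that every conflict $(a,b,x)$ has $x\in B(a)$ or $x\in B(b)$.

First take a finite set of instances. The conflicts at a fixed $x$ form a bipartite graph. In a bipartite graph, the least weight of a vertex cover equals the greatest weight of a packing (the weighted form of König's theorem). Summing over $x$, we obtain for each $w$ a blame assignment with $\sum_v w(v)\big(|B(v)|-F(|v|)\big)\le0$.

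By the minimax theorem, there is a random blame assignment with $\mathbb E|B(v)|\le F(|v|)$ for every $v$. Keep $x$ in $B(v)$ when it belongs there with probability at least $1/2$. The result is a blame assignment with $|B(v)|\le 2F(|v|)$. Each $B(v)$ has finitely many possible values, so by compactness there is such an assignment for all the instances at once.

For a sample with positive examples $P$ and negative examples $Q$, define

$$M_0(P,Q)=\{x:\ \text{for some instance } a,\ \ x\in P_a\setminus B(a),\ \ P_a\setminus\{x\}\subseteq P,\ \ Q\subseteq Q_a\},$$

and output $(M_0(P,Q)\cup P)\setminus Q$. This set increases with $P$ and decreases with $Q$, so we have a CR machine.

Let $v$ be an instance and $x\notin B(v)$. If $x\in P_v$, then $x\in M_0(P_v\setminus\{x\},Q_v)$, with witness $a=v$. If $x\in Q_v$, then $x\notin M_0(P_v,Q_v\setminus\{x\})$, since a witness $a$ would give a conflict $(a,v,x)$ with neither side blamed.

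Now draw $n+1$ examples, and let $v$ be the instance they form. An example is mispredicted from the other $n$ only if it occurs once and lies in $B(v)$. By symmetry, the last one is mispredicted with probability at most $2F(n+1)/(n+1)$. □

**Theorem 3.7** *For every class and every $n\ge1$, with the infimum taken over CR machines,*

$$\frac{\kappa(n+1)-2}{6(n+1)}\ \le\ \inf_M\operatorname{err}_M(n)\ \le\ \frac{2\kappa(n+1)}{n+1}.$$

*Proof:* Put $m=n+1$. The upper bound is Lemma 3.6 with the constant function $F=\kappa(m)$.

For the lower bound, take a weighting $w$ of total weight 1 on instances of size at most $m$, and a packing of total weight $t$. Discard the conflicts with $Q_a=\emptyset$. These have $Q_b=\{x\}$, so their total weight is at most 1. Likewise discard those with $P_b=\emptyset$.

For each remaining first member $a$, let $\mu_a$ give mass $1/m$ to each point of $P_a\cup Q_a$, and put any leftover mass on a point of $Q_a$. For each second member $b$, define $\nu_b$ in the same way, with the leftover mass on a point of $P_b$.

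Let $p(a,x)$ be the probability, for target $c_a$ and distribution $\mu_a$, that $x$ is absent from the sample and is misclassified. Define $p'(b,x)$ in the same way from $c_b$ and $\nu_b$. Each of $\sum_{x\in P_a}p(a,x)$ and $\sum_{x\in Q_b}p'(b,x)$ is at most $m\cdot\operatorname{err}_M(n)$.

Given a conflict $(a,b,x)$, couple the two samples draw by draw. Each point of $P_a\cup Q_b$ is drawn in both samples with probability $1/m$. Otherwise the first sample receives a negative example and the second a positive one, neither of them $x$.

With probability $(1-1/m)^n\ge1/e$, the point $x$ is never drawn. The two samples then consist of a common part, together with negative examples in the first and positive examples in the second. The first hypothesis is contained in the second, so one of them misclassifies $x$. Thus $p(a,x)+p'(b,x)\ge1/e$. Summing against the packing gives $(t-2)/e\le 2m\cdot\operatorname{err}_M(n)$, and $2e<6$. □

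The lower bound also holds, by the same proof, for a CR machine chosen at random.

## 3.4 One Machine for All Sample Sizes

The machine of Theorem 3.7 depends on $n$. When the rate is polynomial, this dependence can be removed.

**Lemma 3.8** *Let $0<\beta\le1/4$, and suppose $\kappa(m)\le2m^{1-2\beta}$ for all $m\ge1$. Then a single CR machine, always agreeing with its sample, has error at most $32(n+1)^{-\beta}$ for all $n$.*

*Proof:* Take any weighting $w$ and any packing. Call a conflict *lopsided* if the size of its smaller instance is at most the $(1-\beta)$th power of the size of the larger.

If $a$ is the larger instance of a lopsided conflict, then $|P_a|\le|b|\le|a|^{1-\beta}$. So all such conflicts with this $a$ weigh at most $w(a)|a|^{1-\beta}$. The case in which $b$ is larger is dual. Hence the lopsided conflicts weigh at most $2\sum_v w(v)|v|^{1-\beta}$.

Group the other conflicts by the $j\ge0$ for which the larger size lies in $(2^{j-1},2^j]$. Both instances then belong to the set $V_j$ of those with size in $(2^{(j-1)(1-\beta)},2^j]$. The group therefore weighs at most $\kappa(2^j)\,w(V_j)$.

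An instance $v$ lies in $V_j$ only if $2^j<2|v|^{1/(1-\beta)}$. Since $1-2\beta\le(1-\beta)^2$, the bounds $2\cdot2^{j(1-2\beta)}$ for these $j$ are at most $4|v|^{1-\beta}$. They form a geometric progression with ratio at least $\sqrt2$, so their sum is at most $14|v|^{1-\beta}$.

Now apply Lemma 3.6 with $m=\infty$ and $F(s)=16s^{1-\beta}$. □

# 4 Applications to Stable and Geometric Classes

## 4.1 Atlases

A *ladder* of length $\ell$ consists of examples $z_1,\dots,z_\ell$ and concepts $\gamma_1,\dots,\gamma_\ell$ such that $z_s\in\gamma_t$ exactly when $s\le t$. A class whose ladders have bounded length is called *stable*. By a theorem of Shelah (see [Alon-19]), the stable classes are those of finite Littlestone dimension, which are the classes learnable with a bounded number of mistakes [Littlestone-88].

Geometric classes have long ladders, but they become stable once a small amount of information about the target is supplied.

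**Definition 4.1** *An* atlas *for $\mathcal C$ consists of integers $\ell,r,J$ and, for each* name *$(\tau,j)\in X^r\times\{1,\dots,J\}$, a* chart *$(\Delta,D)$ with $\Delta\subseteq\mathcal C$ and $D\subseteq X$. Two conditions must hold.*

1. *No ladder of length $\ell$ has its concepts in $\Delta$ and its examples in $D$.*
2. *For every $c\in\mathcal C$ and every nonempty finite $S\subseteq X$, some chart with $\tau\in S^r$ has $c\in\Delta$ and $S\subseteq D$.*

The definition is adapted from the cell decompositions of computational geometry [Chazelle-91] and the strong honest definitions of [Chernikov-15]. In those, all the concepts of a cell must agree on $S$.

A class with an atlas has at most $Jk^r(k+1)^\ell$ traces on $k$ points, so its VC dimension is finite. Every subclass inherits an atlas.

**Lemma 4.2** *The following classes have atlases.*

*(a) Any class of finite Littlestone dimension.*

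*(b) The halfspaces $\{x:\langle h,\phi(x)\rangle\ge0\}$, $h\in\mathbb R^d$, for any fixed map $\phi:X\to\mathbb R^d$.*

*(c) The Boolean combinations of $c_1,\dots,c_p$, where $p$ is fixed and each $c_i$ ranges over a class with an atlas.*

*Proof:* (a) The single chart $(\mathcal C,X)$ suffices.

(b) Given $h$ and $S$, let $N$ consist of $\phi(S)$ and the $d$ unit vectors. Let $K$ be the cone of all $h'$ such that, for each $z\in N$, the number $\langle h',z\rangle$ is zero or has the sign of $\langle h,z\rangle$. This polyhedral cone contains no line. Each of its extreme rays is therefore specified by $d-1$ members of $N$ and a sign.

By Carathéodory's theorem, $h$ is a strictly positive combination of at most $d$ extreme rays. All strictly positive combinations of these rays have the same signs on $N$. Let $\Delta$ be the set of halfspaces that they define, and let $D$ be the set of examples on which all members of $\Delta$ agree. Then $S\subseteq D$, and the chart has no ladder of length 2. It is specified by $d^2$ points of $S$ and an index whose range depends only on $d$. Names that specify nothing receive the empty chart.

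(c) Choose a chart $(\Delta_i,D_i)$ for each $c_i$. Let $D=\bigcap_i D_i$, and let $\Delta$ be obtained by applying the given Boolean function to members of $\Delta_1,\dots,\Delta_p$. The name lists the $p$ names and the function.

Suppose this chart contains a very long ladder, with $\gamma_t$ built from $c_1^t,\dots,c_p^t$. For $s<t$ we have $z_s\in\gamma_t$ and $z_t\notin\gamma_s$. So for some $i$, exactly one of $z_s\in c_i^t$ and $z_t\in c_i^s$ holds. Color the pair by $i$ and by which of the two holds.

Let $\ell$ be the largest ladder bound of the $p$ atlases. Ramsey's theorem gives $2\ell$ indices all of whose pairs have one color. Renumber them, in reverse order if necessary, so that $z_s\in c_i^t$ and $z_t\notin c_i^s$ for $s<t$. The odd-numbered examples and the even-numbered concepts form a ladder of length $\ell$ in $(\Delta_i,D_i)$, which is impossible. □

## 4.2 Polynomial Rates

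**Theorem 4.3** *If $\mathcal C$ has an atlas, then there are a constant $\beta>0$ and a CR machine $M$, always agreeing with its sample, such that $\operatorname{err}_M(n)\le32(n+1)^{-\beta}$ for all $n$.*

The idea is as follows. A heavy packing gives a random conflict in which $x$ looks like a typical positive example to $a$ and like a typical negative example to $b$. Let the two sides take turns producing examples distributed like $x$. Each side's examples lie in a small set already known to the other, so they reveal little about $x$, and the exchange can go on for many rounds. A long exchange builds a ladder.

*Proof:* By Lemma 3.8 it is enough to bound $\kappa(m)$. Since $\kappa(1)\le1$, let $m\ge2$. Take a weighting $w$ of total weight 1 on instances of size at most $m$, and a packing of total weight $\varepsilon m>0$. Normalize the packing to obtain a random conflict $(a,b,x)$.

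Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Each value of the pair $(a,x)$ has probability at most $w(a)/(\varepsilon m)$. Since relative entropy is nonnegative,

$$\mathsf H(x\mid a)\ \ge\ \log(\varepsilon m)+\mathbb E\log\frac{\Pr[a]}{w(a)}\ \ge\ \log(\varepsilon m).$$

The same holds for $b$. In particular $\varepsilon\le1$.

We shall build a random *record* $W$. Its *deficit* is

$$\delta(W)=\log m-\min\{\mathsf H(x\mid a,W),\ \mathsf H(x\mid b,W)\}.$$

The empty record has deficit at most $\log(1/\varepsilon)$.

An *$a$-draw of size $k$* appends to the record a tuple $Y$ of $k$ independent samples from the law of $x$ given $(a,W)$. They are taken independently of $(b,x)$ given $(a,W)$. A *$b$-draw* is defined dually. For each drawn point $y$, the pair $(y,W)$ has the same law as $(x,W)$. The points of an $a$-draw lie in $P_a$, and those of a $b$-draw lie in $Q_b$.

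CLAIM 1: A draw of size $k$ multiplies the deficit by at most $k+1$.

CLAIM 2: Each point of a $b$-draw equals $x$ with probability at most $(\delta(W)+1)/\log m$.

Granting the claims, put $\eta=1/(2\ell(\ell+1))$. Choose $k>r$ so large that the net theorem applies to $\mathcal C$ with this $\eta$, and so that $Jk^r(1-\eta)^{k-r}\le\eta$.

Begin with an $a$-draw $S$ of size $k$. As a function of $(a,S)$, choose a chart $(\Delta,D)$ with $c_a\in\Delta$ and $S\subseteq D$. Append its name to the record, written as $r$ positions in $S$ and an index. This adds at most $\log(Jk^r)$ to the deficit.

We estimate $\Pr[x\notin D]$ by the compression argument of [Littlestone-86]. Condition on $a$. Each of the $Jk^r$ names fixes a chart using at most $r$ of the draws. If that chart's set $D$ misses more than $\eta$ of the law of $x$, then it contains all the other draws with probability at most $(1-\eta)^{k-r}$. Since $x$ is independent of $S$ given $a$,

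$$\Pr[x\notin D]\le2\eta. \tag{1}$$

Next, for $t=1,\dots,\ell$, make an $a$-draw $z_t$ of size 1, followed by a $b$-draw $R_t$ of size $k$. By a fixed rule, let $\gamma_t$ be a member of $\Delta$ that contains $z_1,\dots,z_t$ and no point of $R_t$. If there is none, $\gamma_t$ is undefined. In either case it is determined by the record up to and including $R_t$.

Apply the net theorem conditionally on $b$ and the record before $R_t$. Under this conditioning $x$ is independent of $R_t$, so

$$\Pr[\gamma_t\text{ is defined and }x\in\gamma_t]\le2\eta. \tag{2}$$

A newly drawn point has the same joint law with the preceding record as $x$ has. Hence (1) holds with any $z_s$ in place of $x$, and (2) holds with any $z_s$ for which $s>t$. The probability that any of these $\ell(\ell+1)/2$ events occurs is at most $1/2$.

Suppose that none of them occurs and that $x$ belongs to no $R_t$. Then $R_t\subseteq Q_b\setminus\{x\}\subseteq Q_a$, while every $z_s$ lies in $P_a$. So $c_a$ is a candidate for $\gamma_t$, and every $\gamma_t$ is defined. We then have a ladder of length $\ell$ in the chart, which is impossible.

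It follows that $x$ belongs to some $R_t$ with probability at least $1/2$. By Claim 1, the deficit never exceeds

$$\delta^*=(2k+2)^{\ell}\big((k+1)\log(1/\varepsilon)+\log(Jk^r)\big).$$

By Claim 2, $\log m\le2\ell k(\delta^*+1)$. Thus $\log m\le A(\log(1/\varepsilon)+1)$ for a constant $A\ge2$ that depends only on $\mathcal C$ and its atlas. This says that $\varepsilon\le2m^{-1/A}$, so $\kappa(m)\le2m^{1-1/A}$. Lemma 3.8 applies with $\beta=1/(2A)$.

*Proof of Claim 1:* Consider an $a$-draw; the other case is dual. It leaves $\mathsf H(x\mid a,W)$ unchanged. Since $P_a\subseteq P_b\cup Q_b$, the tuple $Y$ takes at most $m^k$ values once $b$ is known. So the decrease in $\mathsf H(x\mid b,W)$ is

$$\mathsf I(x;Y\mid b,W)\ \le\ \mathsf H(Y\mid b)-\mathsf H(Y\mid a,b,x,W)\ \le\ k\log m-k\,\mathsf H(x\mid a,W)\ \le\ k\,\delta(W).$$

*Proof of Claim 2:* Given $(b,W)$, let $p$ be the largest probability of a value of $x$. An independent copy equals $x$ with probability at most $p$. A distribution on at most $m$ points with largest probability $p$ has entropy at most $1+(1-p)\log m$. Averaging gives $(\mathbb E\,p)\log m\le\delta(W)+1$. □

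A class is *semialgebraic of bounded complexity* if, for fixed $d$, its concepts are Boolean combinations of a bounded number of polynomial inequalities of bounded degree on $X\subseteq\mathbb R^d$. Each such inequality is a halfspace in the monomials. Lemma 4.2 therefore gives the following.

**Corollary 4.4** *Over a countable set of examples, the conclusion of Theorem 4.3 holds for every class of finite Littlestone dimension and every semialgebraic class of bounded complexity. It also holds for Boolean combinations of a bounded number of concepts from such classes.*

**Example 4.5** The corollary covers halfspaces in any fixed dimension, with no margin assumption. It covers unions of a fixed number of balls, and the decision regions of a threshold or ReLU network with a fixed architecture. Half-planes cannot be learned from positive examples alone, because their intersections cut out every subset of a finite set in convex position. By duality they cannot be learned from negative examples alone. Even for half-planes, then, both directions of refinement are needed. △

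# 5 A Class That Resists Refinement

After Corollary 4.4 one might expect a polynomial rate for every class of finite VC dimension. The main result of this section shows otherwise.

**Theorem 5.1** *There is a countable class of VC dimension at most 34 such that every CR machine $M$ satisfies*

$$\operatorname{err}_M(n)\ \ge\ \frac1{48\log(n+1)}\qquad\text{for all } n\ge31 .$$

In Section 2, a row with $q$ cells needed all $q^2$ cells of the grid to accommodate the columns that cross it. We shall replace rows and columns by the strategies of two players in a game tree. A strategy with $q$ leaves then needs only about $q\log q$ points. After that we make many copies of the tree and arrange them so that the VC dimension stays bounded.

## 5.1 Pointer Trees

Fix $L\ge1$ and take the complete binary tree of depth $2L$. A node is *even* or *odd* according to its depth, the root being even. A *state* $s$ gives each internal node a pointer to one of its children. Following the pointers from the root traces the *pointer path* of $s$, which ends at its *pointer leaf*.

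A state determines two subtrees containing the root.

- $T^+(s)$ takes both children at even nodes and follows the pointer at odd nodes.
- $T^-(s)$ follows the pointer at even nodes and takes both children at odd nodes.

Each has $2^L$ leaves and $2^L-1$ branching nodes. Their intersection is the pointer path. We say that $s$ *carries* the nodes of $T^+(s)\cup T^-(s)$.

Define a bipartite multigraph $G_0$ whose edges are the states. A *left vertex* is a maximal set of states that have the same $T^+$ and differ only in the pointers at its branching nodes. A *right vertex* is defined in the same way from $T^-$. Each state joins the left and right vertices that contain it.

Write $T(v)$ for the common subtree of the states at a vertex $v$. The graph is regular of degree $2^{2^L-1}$. Each leaf of $T(v)$ is the pointer leaf of the same number of edges at $v$.

A vertex *holds* a node if some edge at the vertex carries it. A *fringe node* of $v$ is a node outside $T(v)$ whose parent lies in $T(v)$. At a left vertex, each odd node of $T(v)$ has exactly one fringe child, and even nodes have none. At a right vertex, each even internal node of $T(v)$ has one, and odd nodes have none. Two fringe nodes are *apart* if their parents do not lie on a common path from the root.

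**Lemma 5.2**

*(a) A vertex holds all its fringe nodes, but no edge at it carries two that are apart.*

*(b) A state that carries both children of a node $t$ carries both children of every ancestor of $t$ with the same parity as $t$.*

*(c) A vertex holds at most $(L+1)2^L$ leaves.*

*Proof:* (a) Let $v$ be a left vertex, and let $u$ be a fringe node with parent $t$. An edge $s$ at $v$ carries $u$ exactly when $u\in T^-(s)$. Since $t$ is odd, this holds exactly when $t\in T^-(s)$, that is, when $t$ is on the pointer path. Every node of $T(v)$ is on the pointer path of some edge at $v$. Right vertices are dual.

(b) Say $t$ is odd. The tree $T^+(s)$ contains at most one child of $t$, so $t\in T^-(s)$. All the ancestors of $t$ are then in $T^-(s)$, which branches at the odd ones. The even case is dual.

(c) A left vertex has $2^j$ fringe nodes at depth $2j$, for $1\le j\le L$. The pointers at and below a fringe node are the same for all edges at the vertex. So exactly $2^{L-j}$ leaves are held at or below each of these nodes, for a total of $L2^L$.

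A right vertex has $2^j$ fringe nodes at depth $2j+1$, for $0\le j<L$, each with $2^{L-j-1}$ held leaves. In either case, add the $2^L$ leaves of $T(v)$. □

## 5.2 Unwinding the Graph

We now pass twice to the mod 2 homology cover. This is a standard way to lengthen the cycles of a graph (see [Arzhantseva-12]). The use of finite covers to simplify a pattern of overlaps is in the spirit of [Otto-12]. Everything we need is proved here.

Write $+$ for the symmetric difference of sets, and $\partial g$ for the set of vertices of odd degree in an edge set $g$. Given $G_i$, fix one of its vertices $v_0$. The vertices of $G_{i+1}$ are the edge sets $g$ of $G_i$ such that $\partial g=\{v_0\}+\{v\}$ for some vertex $v$. This $v$ is unique, and we call it $\pi g$. For each edge $e$ at $\pi g$, join $g$ to $g+\{e\}$.

The edges at $g$ correspond one-to-one with the edges at $\pi g$, and $\pi$ maps the other end of each to the other end of $e$. Thus $G_1$ and $G_2$ are finite regular bipartite graphs. Their vertices and edges inherit the terminology of Section 5.1 by projection to $G_0$.

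For each tree node $u$ we define an equivalence relation $\equiv_u$ on the vertices of $G_i$ that hold $u$. It should be read as "holds the same copy of $u$". Let $E_u(v)$ be the set of edges that carry $u$ and whose endpoints are $\equiv_u v$.

- In $G_0$, all vertices holding $u$ are equivalent.
- In $G_{i+1}$, $g\equiv_u g'$ means that $\pi g\equiv_u\pi g'$ and $g+g'\subseteq E_u(\pi g)$.

By induction on $i$, the two ends of an edge that carries $u$ are equivalent under $\equiv_u$.

**Lemma 5.3** *Suppose every state that carries both $u$ and $u'$ also carries $z$. Let $g$ and $g'$ be vertices of $G_i$ that hold $z$. If $g\equiv_u g'$ and $g\equiv_{u'}g'$, then $g\equiv_z g'$. In particular, $\equiv_u$ implies $\equiv_z$ when $z$ is an ancestor of $u$.*

*Proof:* For $i=0$ there is nothing to prove. Otherwise $\pi g\equiv_z\pi g'$ by induction. An edge $e\in g+g'$ lies in both $E_u(\pi g)$ and $E_{u'}(\pi g)$. Hence it carries $z$, and by induction its endpoints are $\equiv_z\pi g$. So $e\in E_z(\pi g)$. □

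The next lemma is the reason for unwinding twice.

**Lemma 5.4** *Let $g$ be a vertex of $G_2$ with fringe nodes $u_1,u_2,u_3$ that are pairwise apart. If $g\equiv_{u_i}g_i$ for $i=1,2,3$, then $g$ consists of the edges of $G_1$ that belong to at least two of $g_1,g_2,g_3$.*

*Proof:* Let $h=\pi g$ and $v=\pi h$. We have $g+g_i\subseteq E_{u_i}(h)$, so it is enough to show that these three sets are pairwise disjoint.

Suppose that an edge of $G_1$ lies in both $E_{u_1}(h)$ and $E_{u_2}(h)$, and let $h'$ be one of its ends. Every state in $h+h'$ carries both $u_1$ and $u_2$. By Lemma 5.2(a), none of these states is incident with $v$. Since $\partial(h+h')=\{v\}+\{\pi h'\}$, it follows that $\pi h'=v$.

Our edge therefore projects to an edge at $v$ that carries both $u_1$ and $u_2$. This contradicts Lemma 5.2(a). □

## 5.3 The Class and Its Conflicts

Let $X_L$ be the set of pairs consisting of a leaf $\lambda$ and an equivalence class of $\equiv_\lambda$ in $G_2$. For $y\in X_L$, let $\lambda_y$ be its leaf, and fix a vertex $g_y$ in its class. When a vertex $g$ of $G_2$ holds a node $u$, put

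$$Z(u,g)=\{y\in X_L:\ u\text{ is on the path from the root to }\lambda_y,\text{ and } g_y\equiv_u g\}.$$

By Lemma 5.3, this set does not depend on the choice of the $g_y$. Let $Z_g$ be the union of the sets $Z(u,g)$ over all fringe nodes $u$ of $g$.

Finally, let $X$ be the disjoint union of the $X_L$ for $L\ge1$. The class $\mathcal C$ contains $X\setminus Z_g$ for each left vertex $g$, and $Z_g$ for each right vertex $g$, for every $L$.

**Lemma 5.5** *If $m\ge(L+1)2^L$, then $\kappa(m)\ge2^{L-1}$.*

*Proof:* Each leaf $\lambda$ held by a vertex $g$ of $G_2$ gives a point, namely $\lambda$ paired with the class of $g$. This point lies in $Z_g$ exactly when $\lambda\notin T(g)$. Signing these points by the concept of $g$ yields an instance, of size at most $(L+1)2^L$ by Lemma 5.2(c). At a left vertex the leaves of $T(g)$ are the positive points. At a right vertex they are the negative points.

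Consider an edge of $G_2$ over a state $s$, and let $a$ and $b$ be the instances of its left and right ends. The two ends give the same point at every leaf carried by $s$. The set $P_a$ consists of the points at the leaves of $T^+(s)$, and $Q_b$ of those at the leaves of $T^-(s)$. These sets share only the point $x$ at the pointer leaf. Hence $P_a\setminus\{x\}\subseteq P_b$ and $Q_b\setminus\{x\}\subseteq Q_a$, so $(a,b,x)$ is a conflict.

Let $G_2$ have $N$ vertices and degree $R$. Give each vertex weight $1/N$ and each edge weight $2^L/(RN)$, adding weights if instances or conflicts coincide. At any vertex, at most $R/2^L$ edges give conflicts at the same point. So this is a packing, and its total weight is $(NR/2)\cdot2^L/(RN)=2^{L-1}$. □

## 5.4 Bounding the VC Dimension

**Lemma 5.6** *The class $\mathcal C$ has at most $10k^6+2$ traces on any $k$ points.*

*Proof:* First let $Y\subseteq X_L$ have $k\ge1$ points. We show that the sets $Z_g$ for this $L$ have at most $5k^6$ traces on $Y$. Call a fringe node $u$ of $g$ *occupied* if $Z(u,g)$ meets $Y$.

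CASE 1: Three occupied nodes are pairwise apart. Choose a point $y_i\in Y\cap Z(u_i,g)$ for each of them. By Lemma 5.4, $g$ is determined by $g_{y_1},g_{y_2},g_{y_3}$, whatever the nodes $u_i$ may be. So at most $k^3$ vertices fall under this case.

CASE 2: No three occupied nodes are pairwise apart. The parents of the occupied nodes then lie on two paths from the root. For one such path, call the union of the sets $Y\cap Z(u,g)$, over the occupied $u$ with parent on the path, a *path trace*. The set $Z_g\cap Y$ is the union of two path traces. We claim that there are at most $2k^3$ path traces in all.

By the last statement of Lemma 5.3, any two sets $Z(u,g)$ and $Z(u',g')$ are nested or disjoint. Counting the empty set, they therefore have at most $2k$ traces on $Y$. This accounts for the part of a path trace that comes from its deepest occupied node $u$.

If the path has other occupied nodes, let $u'$ be the next deepest. Let $t$ be the parent of $u'$, and let $u''$ be the other child of $t$. Then $u''$ lies in $T(g)$ and is an ancestor of $u$. Choose $y\in Y\cap Z(u,g)$ and $y'\in Y\cap Z(u',g)$. We show that the ordered pair $(y,y')$ determines the rest of the path trace.

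The rest is the union of the sets $Y\cap Z(z,g)$ over the fringe nodes $z$ whose parent is $t$ or an ancestor of $t$. The pair $(y,y')$ determines $t$, as the node where the paths to $\lambda_y$ and $\lambda_{y'}$ separate, and so it determines $u'$ and $u''$. It also determines the nodes $z$. They are the children, off the path to $\lambda_y$, of $t$ and of its ancestors with the same parity.

Now suppose another vertex $g'$ gives rise to the same pair. Then

$$g\equiv_{u'}g_{y'}\equiv_{u'}g'\qquad\text{and}\qquad g\equiv_{u''}g_y\equiv_{u''}g'.$$

Both vertices hold each $z$. By Lemmas 5.2(b) and 5.3, $g\equiv_z g'$, and so $Z(z,g)=Z(z,g')$.

Hence there are at most $2k\,(k(k-1)+1)\le2k^3$ path traces. The two cases together give at most $k^3+4k^6\le5k^6$ traces.

For a general set $Y$, with $k_L$ of its points in $X_L$, the sets $Z_g$ have at most $1+\sum_L5k_L^6\le1+5k^6$ traces. Allowing complements at most doubles this number. □

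*Proof of Theorem 5.1:* Since $10\cdot35^6+2<2^{35}$, the VC dimension of $\mathcal C$ is at most 34.

Given $n\ge31$, take the largest $L$ with $(L+1)2^L\le n+1$. Then $L\ge3$, $L+2\le\log(n+1)$, and $n+1<(L+2)2^{L+1}$. By Theorem 3.7 and Lemma 5.5,

$$\operatorname{err}_M(n)\ \ge\ \frac{2^{L-1}-2}{6(n+1)}\ \ge\ \frac{2^{L-2}}{6(L+2)2^{L+1}}\ \ge\ \frac1{48\log(n+1)}.\qquad\square$$

With Proposition 3.4 we obtain the following.

**Corollary 5.7** *On the class of Theorem 5.1, a confluent machine can reach error $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ examples, and so can a refining machine. Every machine with both properties needs $2^{\Omega(1/\varepsilon)}$ examples.*

(For fewer than 31 examples the error is bounded below by a positive constant, because two concepts can differ at a point that the sample misses.)

# 6 Conclusions

Generalizing on positive examples and specializing on negative ones, without regard to their order, is sufficient for identification in the limit in any enumerated lattice domain. It also attains polynomial rates on all stable classes and all semialgebraic classes of bounded complexity, well beyond the reach of either direction alone.

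It is nevertheless not a complete account of efficient induction. On one fixed class of finite VC dimension, any order-independent machine with a polynomial rate must sometimes move against its evidence. It must drop a point from its hypothesis on seeing a positive example, or add one on seeing a negative example.

Two matters are not settled here. First, Theorem 5.1 excludes polynomial rates, but we do not know whether every class of finite VC dimension admits CR machines with error tending to zero. By Theorem 3.7, this asks whether $\kappa(m)=o(m)$ for every such class. Second, the exponent in Theorem 4.3 is very small, and the machine is obtained by compactness. An explicit machine with a good exponent would be of interest even for half-planes.
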